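# LARGE DIMENSIONAL LIMITS OF OUTLIER REJECTION: RECOVERING THE OUTLIER-FREE SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ samples in dimension $N$, with $N/n\to c\in(0,1)$. A known fraction $\varepsilon<1-c$ of them are arbitrary outliers, independent of the others, which are zero-mean Gaussian with unknown covariance $C$. We show that, if $\varepsilon\le a\sqrt c$, an affine equivariant estimator asymptotically has the same eigenvalues relative to $C$ as the outlier-free sample covariance matrix, including the smallest and the largest. The constant $a>0$ is uniform for $c$ bounded away from one. No estimator has this property if $\varepsilon>6\sqrt c$. In the first range, this gives the exact optimal condition number of affine equivariant estimators. Independence is necessary: between $1$ and $o(n)$ outliers that depend on the clean data multiply this optimum by exactly $1/(1-c)$. The estimators use exhaustive search and, for small $c$, randomization.

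*Index Terms*— Robust estimation, outliers, random matrix theory, extreme eigenvalues.

## 1. INTRODUCTION

Many methods of detection and array processing depend on the eigenvalues of a covariance estimate, and most heavily on the extreme ones. When the dimension and the sample size are comparable, random matrix theory predicts these eigenvalues exactly for the sample covariance matrix (SCM) of clean data. One outlier can invalidate the prediction. This motivates the study of the robust estimators of Huber [1] and Maronna [2] in the same regime [3].

Morales-Jimenez, Couillet and McKay [4, 5] analyzed Maronna's estimator in the presence of deterministic outliers; see [6] for regularized versions. They showed that it behaves as a weighted SCM which attenuates some outliers and may amplify others. Their benchmark is the spectrum of the *oracle*, that is, the SCM of the clean samples alone. This raises the question of whether any estimator reaches that benchmark against all outliers.

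The best general guarantees that we know hold up to constant factors. Chen, Gao and Ren [7] proved that the minimax error in spectral norm has order $\max\{\sqrt c,\varepsilon\}$, and [8] treats outliers that depend on the data. Such bounds do not determine any eigenvalue when $c$ is fixed. They also leave open whether each $\varepsilon>0$ causes a bias, as it does in fixed dimension.

Our main finding, for Gaussian clean samples and a known number of outliers, is that the spectrum need carry no such bias:

- (i) a small constant times $\sqrt{Nn}$ arbitrary outliers, independent of the clean data, cost asymptotically the same as that many missing samples, for every eigenvalue relative to $C$;
- (ii) the order $\sqrt{Nn}$ cannot be improved;
- (iii) for affine equivariant estimators, one outlier that depends on the clean data has a nonvanishing cost, which we compute.

These are statistical limits, and our estimators take exponential time. The lower bounds of [9, 10] suggest that, for fixed $c,\varepsilon>0$, even a constant-factor estimate cannot be computed in polynomial time. A gap between independent and data-dependent outliers was previously found for mean testing [11].

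## 2. PROBLEM STATEMENT

Let $Y=[y_1,\ldots,y_n]$ be an $N\times n$ real or complex matrix. Its column indices split into an unknown set $\mathcal O$ of $k$ outliers and a set $\mathcal I$ of $m=n-k$ clean samples.

**Assumption 1** *As $N,n\to\infty$, $N/n\to c$ and $k/n\to\varepsilon\ge0$, with $0<c<1-\varepsilon$.*

**Assumption 2** *The $y_i$, $i\in\mathcal I$, are i.i.d. zero-mean real or circular complex Gaussian vectors with covariance $C\succ0$. The set $\mathcal O$ and the vectors $y_i$, $i\in\mathcal O$, are deterministic and otherwise arbitrary.*

No bound is placed on $C$ or on the outliers. Eigenvalues $\lambda_i(\cdot)$ are listed in increasing order, and we write
$$S_T=\frac1m\sum_{i\in T}y_iy_i^\dagger,\qquad \rho_n=\frac Nm\to\rho=\frac c{1-\varepsilon},\qquad \lambda_\pm=(1\pm\sqrt\rho)^2 .$$
The oracle is $S_{\mathcal I}$. The eigenvalue distribution of $C^{-1}S_{\mathcal I}$ converges to the Marčenko–Pastur law $\mathrm{MP}_\rho$, and its extreme eigenvalues converge to $\lambda_\pm$ [12].

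An estimator $\hat C$ maps $(Y,k)$ to a positive definite matrix, possibly using independent randomness. It is *affine equivariant* if $\hat C(GY)$ and $G\hat C(Y)G^\dagger$ have the same law for every invertible $G$ and every $Y$ of rank $N$. It *matches the oracle* if
$$\max_{1\le i\le N}\left|\lambda_i(C^{-1}\hat C)-\lambda_i(C^{-1}S_{\mathcal I})\right|\to0\quad\text{in probability}\tag{1}$$
for every sequence of covariances and outliers satisfying Assumption 2.

Convergence along every sequence is uniform convergence. Hence (1) also covers random outliers independent of the clean samples. In particular $k$ may be an upper bound on the number of outliers, with surplus clean samples counted in $\mathcal O$.

Finally, let $\kappa(\hat C)=\lambda_N(C^{-1}\hat C)/\lambda_1(C^{-1}\hat C)$. This condition number is the usual measure of error in shape.

## 3. MAIN RESULTS

All proofs are given in Appendix A.

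**Theorem 1 (Oracle Spectrum)** *Let Assumptions 1–2 hold.*

*(i) For every $\bar c<1$ there is $a>0$ such that, whenever $c\le\bar c$ and $\varepsilon\le a\sqrt c$, a possibly randomized affine equivariant estimator matches the oracle.*

*(ii) If $\varepsilon>\min\{1/2,\ 4\sqrt\rho/(1+\sqrt\rho)^2\}$, and in particular if $\varepsilon>6\sqrt c$, no estimator matches the oracle.*

The theorem does not assert that the outliers are identified, or that $\|\hat C-S_{\mathcal I}\|\to0$. The estimator may retain many outliers, provided that they affect the spectrum as clean samples would.

To define it, consider an index set $T$ with $S_T\succ0$ and its hat matrix $P^T=Y_T^\dagger(Y_TY_T^\dagger)^{-1}Y_T$. This matrix is unchanged under $Y\mapsto GY$. Let $P^T_U$ be its principal submatrix on $U\subset T$, and put
$$\mathcal L(T)=\max_{U\subset T,\,|U|\le k}\|P^T_U\|,\qquad 
d(T)=\max_{U\subset T,\,|U|\le k}\ \sum_{j\ge1}\frac{\left|\operatorname{tr}(P^T_U)^j-\mu_j(|U|)\right|}{2^jm}.$$
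Here $\mu_j(s)$ is the expectation of $\operatorname{tr}(P^T_U)^j$ when $|U|=s$ and $T$ consists of $m$ clean samples. It does not depend on $C$. Note that $\mathcal L(T)\le\tau$ means that $S_U\preceq\tau S_T$ for all $U\subset T$ with $|U|\le k$.

Two small absolute constants $\theta$ and $c_0$ are fixed in Appendix A.5.

**Estimator I** (for $c\ge c_0$). Among sets with $|T|=m$ and $\mathcal L(T)\le\rho_n^{3/4}$, choose one minimizing $d(T)$. Return $S_T$.

**Estimator II** (for $c<c_0$). Let $g$ be a standard Gaussian scalar. Define $\alpha$ so that the upper tail of $|g|^2$ of probability $\alpha$ contributes $\theta^5$ to $\mathbb E|g|^2$.

1. Let $J_0=\{1,\ldots,\lfloor\theta m\rfloor\}$. Choose $T_0\subset J_0$ with $|T_0|=|J_0|-k$ and $\mathcal L(T_0)\le1/2$. Set $\tilde C=S_{T_0}/\theta$.
2. Let $h=\lfloor\theta N\rfloor$ and $\ell=\lceil\rho_n^{3/4}m\rceil$. Draw an $h\times N$ matrix $\Theta$ with i.i.d. centered Gaussian entries of variance $1/N$, and set $z_i=\Theta\tilde C^{-1/2}y_i/\sqrt m$. Call a set $T$ of size $m$ *admissible* if $\|z_i\|^2\le10\rho_n$ for all $i\in T$, and $\|\sum_{i\in U}z_iz_i^\dagger\|\le\theta^4\sqrt{\rho_n}$ for all $U\subset T$ with $|U|\le\ell$.
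3. Draw an admissible $T$ with probability proportional to $\exp(-n^{9/8}d(T))$.
4. Draw $J\subset\{1,\ldots,n\}$ by keeping each index independently with probability $\theta$. For a vector $u$, sum all but the $\lceil\alpha\theta m\rceil$ largest of the numbers $|u^\dagger y_i|^2/m$, $i\in J$. Divide by $\theta(1-\theta^5)$ and call the result $v(u)$. Among Hermitian minimizers of $\sup_{u\neq0}|u^\dagger\hat Wu-v(u)|/u^\dagger\tilde Cu$, take the one with smallest $\|\tilde C^{-1/2}\hat W\tilde C^{-1/2}\|_F$.
5. With $\tilde D=S_{T\cap J}/\theta-\hat W$ and $\psi(x)=x\mathbf 1\{|x|>\theta\sqrt{\rho_n}\}$, return
$$\hat C=S_T-\Delta,\qquad\Delta=\tilde C^{1/2}\,\psi\big(\tilde C^{-1/2}\tilde D\tilde C^{-1/2}\big)\,\tilde C^{1/2}.$$

Ties between index sets are broken in a fixed order. If a step is impossible or the output is not positive definite, return the SCM of all the data. Both estimators are affine equivariant. For the second, replacing $Y$ by $GY$ multiplies $\tilde C^{-1/2}Y$ by a unitary matrix, which the law of $\Theta$ absorbs.

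The proof rests on three observations.

- Averages of eigenvalues concentrate fast enough to be controlled on all $2^n$ subsets at once. The score $d$ then forces the retained outliers to have the eigenvalue distribution of clean samples.
- This leaves $o(n)$ exceptional directions. They need not be removed, only kept below the threshold at which an eigenvalue leaves the bulk.
- Extreme eigenvalues do not concentrate fast enough for a union bound. We show instead that the selection of $T$ is independent, or nearly so, of a large Wishart component of the data.

Selecting a well-behaved subset goes back to Rousseeuw [13], and $\mathcal L$ is an affine invariant form of the conditions in [10, 14]. The threshold in the second observation is that of Baik, Ben Arous and Péché [15]. Step 3 is the exponential mechanism [16], used to limit dependence as in [17]. Trimming along every direction appears in [18].

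**Corollary 1 (Optimal Condition Number)** *Under the conditions of Theorem 1(i), the estimator satisfies, in probability,*
$$\|C^{-1/2}\hat CC^{-1/2}-I\|\to2\sqrt\rho+\rho,\qquad\kappa(\hat C)\to\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^2 .$$
*The second limit is optimal among affine equivariant estimators. When the outliers are zero vectors, each of them has $\kappa(\hat C)\ge\lambda_+/\lambda_--o_P(1)$.*

We finally let the outliers depend on the clean samples.

**Theorem 2 (Data-Dependent Outliers)** *Let Assumptions 1–2 hold with $1\le k=o(n)$, except that the outliers may be arbitrary randomized functions of the clean samples. Put*
$$\kappa^\star=\frac1{1-c}\left(\frac{1+\sqrt c}{1-\sqrt c}\right)^2 .$$
*If $T$ minimizes $\mathcal L$ among sets of size $m$, then $\kappa(S_T)\le\kappa^\star+o_P(1)$. Conversely, for every affine equivariant estimator and every $\kappa_0<\kappa^\star$, there are outliers, only one of them nonzero, for which $\liminf\mathbb P(\kappa(\hat C)>\kappa_0)>0$.*

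## 4. NUMERICAL DISCUSSION

The following values come from the formulas above, at the ratio $c=0.2$ used in [4]. They are not simulations.

Without outliers, the optimal condition number is $6.85$. With $o(n)$ arbitrary independent outliers it is still $6.85$, and for small $\varepsilon>0$ it changes only through $\rho=0.2/(1-\varepsilon)$. A single data-dependent outlier raises it to $8.57$. This is the value that the oracle would reach after losing about $17\%$ of the samples.

By comparison, five identical deterministic outliers make the error of Maronna's estimator arbitrarily large, an instance of its classical breakdown [2]. To see this, let $u$ be its weight function and $\phi(x)=xu(x)$, with $\phi$ increasing to a limit above one as in [4]. If an outlier $y$ is repeated $s\ge1/c$ times, any solution satisfies $\hat C\succeq(s/n)u(x)yy^\dagger$, where $x=y^\dagger\hat C^{-1}y/N$. Thus $s(N/n)\phi(x)\le1$, so $x$ stays bounded. Then $\lambda_N(C^{-1}\hat C)\ge y^\dagger C^{-1}y/(Nx)$ diverges with $\|y\|$.

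We have not optimized the constant $a$. In particular, we do not claim that Theorem 1(i) covers the pair $(c,\varepsilon)=(0.2,0.05)$ of [4].

## 5. CONCLUSION

For Gaussian data with independent outliers, the whole outlier-free spectrum relative to $C$ can be reproduced up to a contamination fraction of order $\sqrt c$, and not beyond that order. In this range, outliers cost an affine equivariant estimator exactly as much as missing samples. The exact threshold in $\varepsilon$ and the case of non-Gaussian clean data remain open.

## A. PROOFS OF THE RESULTS

### A.1. Conventions and Gaussian bounds

For equivariant estimators we may take $C=I$. Put $X=Y_{\mathcal I}/\sqrt m$ and $W=XX^\dagger=S_{\mathcal I}$. A *Gaussian matrix* has i.i.d. centered Gaussian entries of variance $1/m$. We write w.h.p. for "with probability tending to one", and matrix error terms are in spectral norm.

A function of a Gaussian matrix that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/(2L^2)}$. Combine this with the limits of the extreme singular values [12]. For $p\le q\le n$, it follows that all singular values of a $p\times q$ Gaussian matrix lie in
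$$\sqrt{q/m}\pm\big(\sqrt{p/m}+t+o(1)\big)\tag{2}$$
with probability at least $1-4e^{-mt^2/2}$.

Let $\delta>0$ be a small constant and suppose $(s/m)\log(em/s)\le\delta^2$. There are at most $e^{m\delta^2}$ sets $R\subset\mathcal I$ with $|R|\le s$, so (2) with $t=2\delta$ can be applied to all of them. W.h.p., for all such $R$,
$$\|S_R\|\le(\sqrt\rho+4\delta)^2,\qquad(1-\sqrt\rho-4\delta)^2I\preceq S_{\mathcal I\setminus R}\preceq(1+\sqrt\rho+4\delta)^2I.\tag{3}$$

The matrix $P^{\mathcal I}$ is a uniformly random projection of rank $N$. Hence $P^{\mathcal I}_R$ has the law of $(GG^\dagger)^{-1/2}G_1G_1^\dagger(GG^\dagger)^{-1/2}$, where $G$ is an $|R|\times m$ Gaussian matrix and $G_1$ consists of its first $N$ columns. If $s=k$ satisfies the condition above, the same union bound gives
$$\mathcal L(\mathcal I)\le\rho+O(\delta)\quad\text{w.h.p.}\tag{4}$$

The quantile function of $\mathrm{MP}_\rho$ is continuous on $[0,1]$. To prove (1), it therefore suffices to show that the eigenvalue distribution of $\hat C$ converges to $\mathrm{MP}_\rho$ in probability and that
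$$\lambda_--o_P(1)\le\lambda_1(\hat C)\le\lambda_N(\hat C)\le\lambda_++o_P(1).\tag{5}$$

### A.2. The bulk

**Lemma 1** *Suppose that, for some constant $\beta>0$, w.h.p. $S_{\mathcal I\setminus R}\succeq\beta I$ for all $R\subset\mathcal I$ with $|R|\le k$.*

*(a) There are deterministic numbers $\bar d(T)$ such that w.h.p. $\max_{|T|=m}|d(T)-\bar d(T)|\le n^{-1/4}$. Moreover, $d(\mathcal I)=o_P(1)$.*

*(b) Let $T$ be a random set of size $m$, depending on the data in any way. Suppose that $d(T)=o_P(1)$ and that $\|S_{T\cap\mathcal O}\|$ is w.h.p. bounded by a constant. Then the eigenvalue distribution of $S_T$ converges to $\mathrm{MP}_\rho$ in probability. Also, each of $S_{T\cap\mathcal O}$ and $S_{\mathcal I\setminus T}$ has $o_P(n)$ eigenvalues above $3(\rho+k/m)$.*

*Proof.* (a) Let $P,P'$ project on the row spaces of two matrices $V,V'$ with $VV^\dagger,V'V'^\dagger\succeq\beta I$. Then
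$$\|(I-P')P\|_F=\|(I-P')(V-V')^\dagger(VV^\dagger)^{-1/2}\|_F\le\beta^{-1/2}\|V-V'\|_F .$$
By symmetry, $\|P-P'\|_F\le2\beta^{-1/2}\|V-V'\|_F$. In addition, $|\operatorname{tr}(P_U)^j-\operatorname{tr}(P'_U)^j|\le j\sqrt m\,\|P-P'\|_F$.

Thus, whatever the outliers, $d(T)$ is an $O(m^{-1/2})$-Lipschitz function of $X$ on the set $\{S_{T\cap\mathcal I}\succeq\beta I\}$. Extend it to all $X$ with the same Lipschitz constant, and let $\bar d(T)$ be the mean of the extension. A deviation of $n^{-1/4}$ has probability at most $2e^{-\gamma n^{3/2}}$ for some $\gamma>0$. A union bound over $T$ proves the first claim.

For fixed $j$, the same argument shows that $m^{-1}\operatorname{tr}(P^{\mathcal I}_U)^j$ is within $o_P(1)$ of a deterministic number, uniformly in $U$. These variables lie in $[0,1]$, so that number is $\mu_j(|U|)/m+o(1)$. The terms with $j>j_0$ contribute at most $2^{-j_0}$ to $d$. Hence $d(\mathcal I)=o_P(1)$.

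(b) Let $\varphi$ be Lipschitz and constant outside a bounded interval. By the Hoffman–Wielandt inequality for singular values, $N^{-1}\operatorname{tr}\varphi(S_L)$ is $O(m^{-1/2})$-Lipschitz in $X$ for every index set $L$. It is therefore within $o_P(1)$ of its mean, uniformly in $L$. By this and (a), it suffices to prove (b) for every *deterministic* sequence $T$ with $\bar d(T)\to0$ and $\|S_{T\cap\mathcal O}\|$ bounded. For such a sequence, the claim on $S_{\mathcal I\setminus T}$ follows from (2).

Put $U=T\cap\mathcal O$, $B=S_U$ and $W_0=S_{T\cap\mathcal I}$. Pass to a subsequence along which $|U|/m$ converges and $N^{-1}\operatorname{tr}B^j\to b_j$ for all $j$. Mark with a star the objects obtained by replacing the outliers in $U$ with fresh clean samples. Both scores tend to zero, so for every $j\geq1$,
$$m^{-1}\left(\operatorname{tr}(P^T_U)^j-\operatorname{tr}(P^{T*}_U)^j\right)=o_P(1).$$

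Now $P^T_U=\Lambda(I+\Lambda)^{-1}$ with $\Lambda=Y_U^\dagger W_0^{-1}Y_U/m$, and $\Lambda,\Lambda^*$ are bounded w.h.p. Approximate $(x/(1-x))^j$ on a compact subset of $[0,1)$ by polynomials vanishing at zero. Since $\operatorname{tr}\Lambda^j=\operatorname{tr}(W_0^{-1}B)^j$, this gives
$$N^{-1}\operatorname{tr}(W_0^{-1}B)^j-N^{-1}\operatorname{tr}(W_0^{-1}B^*)^j=o_P(1).$$

The rotation invariant matrix $W_0$ is asymptotically free from $B$ and from $B^*$ [19, 20]. Hence the first trace converges to $w^jb_j+p_j(b_1,\ldots,b_{j-1})$. Here $w=\lim N^{-1}\operatorname{tr}W_0^{-1}>0$, and the polynomial $p_j$ depends only on the limiting law of $W_0$. The second trace converges to the same expression in the $b_j^*$. Induction gives $b_j=b_j^*$ for all $j$.

So $B$ and $B^*$ have the same limiting law, and $\|B^*\|\le2(\rho+k/m)+o_P(1)$ by (2). By freeness, $S_T=W_0+B$ has the same limiting law as $W_0+B^*$, which is $\mathrm{MP}_\rho$. ∎

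### A.3. The edges

For a $p\times p$ Hermitian matrix $Z$, put
$$\operatorname{gap}_j(Z)=\max\{\lambda_p(Z)-\lambda_{p-j}(Z),\ \lambda_{1+j}(Z)-\lambda_1(Z)\}.$$

**Lemma 2** *Fix $0<y_0\le y_1<1$, $0<r<\sqrt{y_0}$ and $b\ge1$. Call a $p\times p$ Hermitian matrix $\Sigma$ flat if $\sigma=p^{-1}\operatorname{tr}\Sigma\in[1/b,b]$ and $\|\Sigma-\sigma I\|\le r\sigma$. Let $\Gamma$ be a $p\times q$ Gaussian matrix with $m/2\le q\le m$ and $y_0\le p/q\le y_1$. For every $t>0$ and every sequence $j=o(m)$ there is $\gamma>0$ such that, for large $m$, uniformly in $p$, $q$ and flat $\Sigma$,*
$$\mathbb P\left(\operatorname{gap}_j(\Sigma^{1/2}\Gamma\Gamma^\dagger\Sigma^{1/2})>t\right)\le e^{-\gamma m}.$$

*Proof.* The singular values of $\Sigma^{1/2}\Gamma$ are Lipschitz in $\Gamma$ and have bounded means. By concentration, it suffices to prove that the gap tends to zero in probability along every sequence. Rescale so that $\sigma=1$ and the entries of $\Gamma$ have variance $1/q$. Pass to a subsequence along which $p/q\to y$ and the eigenvalue distribution $\nu_m$ of $\Sigma$ converges to some $\nu$.

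Let $F_{y,\nu}$ be the limiting law of the sample covariance matrix, and define
$$x(\omega)=\omega+y\omega\int\frac{s\,d\nu(s)}{\omega-s},\qquad x'(\omega)=1-y\int\frac{s^2\,d\nu(s)}{(\omega-s)^2}.$$
We use two published results.

- By [21], if $\omega\notin\operatorname{supp}\nu\cup\{0\}$ and $x'(\omega)>0$, then $x(\omega)$ is outside the support of $yF_{y,\nu}+(1-y)\delta_0$, and the Stieltjes transform of this measure at $x(\omega)$ is $-1/\omega$.
- By [22], a compact interval in $(0,\infty)$ contains w.h.p. no sample eigenvalue if it has a neighborhood that avoids the supports of $F_{y,\nu}$ and of $F_{p/q,\nu_m}$ for all large $m$.

Take $r<r'<\sqrt{y_0}$. For $\omega=1\pm r'$, the function $s\mapsto s^2/(\omega-s)^2$ is convex on $[1-r,1+r]$. Jensen's inequality gives $x'(1\pm r')\le1-y/r'^2<0$.

On $[1+r',\infty)$, $x$ is strictly convex and $x'\to1$. On $[0,1-r']$, it is strictly concave, with $x(0)=0$ and $x'(0)=1-y>0$. It thus has one critical point in the interior of each interval. Call the critical values $x_+$ and $x_-$.

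By the first result, $\operatorname{supp}F_{y,\nu}\subset[x_-,x_+]$. Both endpoints belong to the support. Otherwise the Stieltjes transform would be analytic there and would provide a differentiable inverse of $x$ at a critical point.

The same reasoning applies to $(p/q,\nu_m)$. The corresponding functions converge to $x$ locally uniformly on the two intervals, so their critical values converge to $x_\pm$. The sample eigenvalues are w.h.p. bounded away from $0$ and $\infty$ by (2). The second result therefore confines them to $[x_--o_P(1),x_++o_P(1)]$. Every neighborhood of $x_-$ or $x_+$ contains a positive proportion of them, so the gap tends to zero. ∎

**Lemma 3** *Let $M$ be Hermitian with blocks $M_{11},M_{12},M_{21},M_{22}$. Suppose that*
$$\lambda I-M_{22}-M_{21}(\lambda I-M_{11})^{-1}M_{12}=L(I-Z)L^\dagger,$$
*with $L$ invertible and $\operatorname{gap}_j(Z)\le t$. If $M_{11}\prec\lambda I$ and $M$ has at most $j$ eigenvalues above $\lambda$, then $M\preceq(\lambda+t\|L\|^2)I$. If $M_{11}\succ\lambda I$ and $M$ has at most $j$ eigenvalues below $\lambda$, then $M\succeq(\lambda-t\|L\|^2)I$.*

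*Proof.* In the first case, Sylvester's law of inertia shows that $Z$ has at most $j$ eigenvalues above one. Hence $Z\preceq(1+t)I$. The Schur complement criterion then gives $\lambda I-M+\operatorname{diag}(0,t\|L\|^2I)\succeq0$. The second case is symmetric. ∎

### A.4. Theorem 1(i) for Estimator I

Let $c\in[c_0,\bar c]$. In this subsection, constants depend only on $c_0$ and $\bar c$. Fix a small $\delta>0$. Take $\varepsilon$ so small that $\rho\le(1+\bar c)/2$ and, eventually, $k<N/2$ and $(k/m)\log(em/k)\le\delta^2$. By (3), Lemma 1 applies. By (4), the set $\mathcal I$ is w.h.p. a candidate, so the selected set has $d(T)\le d(\mathcal I)=o_P(1)$.

*An independent Wishart matrix.* After a deterministic unitary change of basis, all outliers are supported on the first $k$ coordinates. Split $X$ into its first $k$ rows $X_1$ and its last $p=N-k$ rows $X_2$. Put
$$\Omega=X_2X_2^\dagger,\qquad Q=\Omega^{-1/2}X_2 .$$
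The matrices $X_1,Q,\Omega$ are independent. Multiplying the last $p$ rows of $Y$ by $\Omega^{-1/2}$ changes neither the outliers nor any hat matrix. Therefore $T$ is a function of $(X_1,Q)$, and $(X_1,Q,T)$ is independent of $\Omega$.

Let $R=\mathcal I\setminus T$ and $U=T\cap\mathcal O$. Let $A$ consist of the first $k$ rows of $Y_U/\sqrt m$. Let $X_1'$ be $X_1$ with its columns in $R$ set to zero, and put $H=X_1'Q^\dagger$. The blocks of $S=S_T$ are
$$S_{11}=X_1'X_1'^\dagger+AA^\dagger,\qquad S_{12}=H\Omega^{1/2},\qquad S_{22}=\Omega^{1/2}(I-Q_RQ_R^\dagger)\Omega^{1/2}.$$
The Schur complement in Lemma 3, at $\lambda=\lambda_\pm$, is thus $\lambda_\pm I-\Omega^{1/2}\Sigma_\pm\Omega^{1/2}$, where
$$\Sigma_\pm=I-Q_RQ_R^\dagger+H^\dagger(\lambda_\pm I-S_{11})^{-1}H\tag{6}$$
is independent of $\Omega$.

*Bounds on the blocks.* W.h.p., simultaneously for all $R\subset\mathcal I$ with $|R|\le k$,
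$$X_1'X_1'^\dagger=I+O(\delta),\qquad\|Q_R\|^2,\ \|H\|^2\le\rho+O(\delta),\qquad\|HQ_R\|=O(\delta).\tag{7}$$
The bound on $Q_R$ follows from $Q^\dagger Q\preceq P^{\mathcal I}$ and (4). The others follow from (2) and a union bound, conditionally on $Q$. Indeed, for fixed $R$, the matrices $H$ and $HQ_R$ are products of $X_1$ with contractions of rank at most $p$ and $k$ respectively.

Next, $[W^{-1}]_{11}=(X_1(I-Q^\dagger Q)X_1^\dagger)^{-1}=(1-\rho)^{-1}I+O(\delta)$ by (2). Put $\tau=\rho^{3/4}$. The constraint on $\mathcal L(T)$ gives $\|\Lambda\|\le\tau/(1-\tau)+o(1)$, with $\Lambda$ as in Lemma 1. Since $\Lambda\succeq A^\dagger[W^{-1}]_{11}A$,
$$\|A\|^2\le\zeta+O(\delta),\qquad\zeta=\frac{(1-\rho)\tau}{1-\tau}<\sqrt\rho+\rho .$$
The strict inequality holds because $\tau<\sqrt\rho$. In particular $\|S_U\|$ is bounded, and Lemma 1(b) shows that the eigenvalue distribution of $S_T$ converges to $\mathrm{MP}_\rho$.

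*Flatness.* At the upper edge, $\lambda_+I-S_{11}\succeq(2\sqrt\rho+\rho-\zeta-O(\delta))I\succ0$. By (6) and (7),
$$\|\Sigma_+-I\|\le\max\left\{\rho,\ \frac\rho{2\sqrt\rho+\rho-\zeta}\right\}+O(\delta).$$
At the lower edge, $S_{11}-\lambda_-I\succeq(2\sqrt\rho-\rho-O(\delta))I\succ0$. Therefore
$$0\preceq I-\Sigma_-\preceq Q_RQ_R^\dagger+\eta^2H^\dagger H,\qquad\eta^2=(2\sqrt\rho-\rho)^{-1}+O(\delta).$$
The norm of the upper bound is that of the Gram matrix of $[Q_R,\eta H^\dagger]$, whose off-diagonal blocks are $O(\delta)$. Hence
$$\|\Sigma_--I\|\le\max\left\{\rho,\ \frac{\sqrt\rho}{2-\sqrt\rho}\right\}+O(\delta).$$

Both maxima are smaller than $\sqrt\rho$, by a margin that is uniform over our range of $\rho$. Since $\Sigma_\pm-I$ has rank at most $2k$, we have $p^{-1}\operatorname{tr}\Sigma_\pm=1+O(\delta^2)$. Also $p/m=\rho+O(\delta^2)$. For small $\delta$, the matrices $\Sigma_\pm/\lambda_\pm$ are thus w.h.p. flat in the sense of Lemma 2, with $q=m$.

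Choose a deterministic $j=o(m)$ such that w.h.p. $S_T$ has at most $j$ eigenvalues outside $[\lambda_-,\lambda_+]$. The matrices $\Omega^{1/2}\Sigma_\pm\Omega^{1/2}$ and $\Sigma_\pm^{1/2}\Omega\Sigma_\pm^{1/2}$ have the same eigenvalues. Apply Lemma 2 conditionally on $(X_1,Q)$, and then Lemma 3 with $L=\sqrt{\lambda_\pm}\,I$. This proves (5). Estimator I therefore matches the oracle for all $\varepsilon$ up to a positive constant depending only on $c_0$ and $\bar c$. ∎

### A.5. Theorem 1(i) for Estimator II

When $c$ is small and $\varepsilon$ has order $\sqrt c$, the outliers may span the whole space. A different source of independence is then needed.

In this subsection, $K$ and the constants in $O(\cdot)$ are absolute. We first choose $\theta$ small, which determines $\alpha\le\theta^5$. We assume $\varepsilon\le\alpha\theta^4\sqrt c$. We then choose $c_0$ so small that, for $c<c_0$ and large $n$,
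$$\rho^{1/4}\log(1/\rho)\le\theta^5,\qquad k/m\le2\alpha\theta^4\sqrt\rho .\tag{8}$$
The hypothesis of Lemma 1 holds by (3). All estimates below hold w.h.p.

*Step 1: the preliminary estimate.* By (2), (3) and (8), deleting at most $2k$ indices from $J_0\cap\mathcal I$ leaves a set $L$ with $0.9\theta I\preceq S_L\preceq1.1\theta I$. Also, any set $R$ of at most $2k$ clean indices has $\|S_R\|=O(\theta^5)$. So a valid $T_0$ exists, consisting of clean samples. For any valid $T_0$, we have $S_{T_0\cap\mathcal I}\preceq S_{T_0}\preceq2S_{T_0\cap\mathcal I}$. Hence
$$\tfrac12I\preceq\tilde C\preceq3I .$$

*Step 2: admissible sets.* We have $\|\Theta\|\le2$ and $\max_{i\in\mathcal I}\|y_i\|^2/m\to\rho$. By (3) and (8), $\|S_U\|=O(\theta^5\sqrt\rho)$ for all $U\subset\mathcal I$ with $|U|\le\ell$. Thus $\mathcal I$ is admissible. We claim that, for every admissible $T$,
$$\|S_U\|\le\xi:=K\theta^3\sqrt\rho\quad\text{if }|U|\le\ell\text{ and either }U\subset\mathcal I\text{ or }U\subset T\cap\mathcal O.\tag{9}$$

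Only the second case remains. The vectors $\tilde a_i=\tilde C^{-1/2}y_i/\sqrt m$, $i\in\mathcal O$, are independent of $\Theta$, so $\|z_i\|^2\ge\theta\|\tilde a_i\|^2/2$ for all of them. Therefore $T\cap\mathcal O$ is contained in
$$\mathcal O'=\{i\in\mathcal O:\|\tilde a_i\|^2\le20\rho_n/\theta\},$$
a set that does not depend on $\Theta$.

Let $\tilde A$ have columns $\tilde a_i$, $i\in\mathcal O'$, and let $E$ project on its $\lfloor h/4\rfloor$ leading left singular vectors. Then
$$\|(I-E)\tilde A\|^2\le4\|\tilde A\|_F^2/h=O\big(\theta^{-2}k/m\big).$$
By (2), rescaled, $\|\Theta x\|\ge\sqrt\theta\,\|x\|/3$ for all $x$ in the range of $E$. Consequently, for all $U\subset\mathcal O'$,
$$\|\tilde A_U\|\le\frac3{\sqrt\theta}\left(\|\Theta\tilde A_U\|+2\|(I-E)\tilde A\|\right)+\|(I-E)\tilde A\| .$$
Admissibility and (8) now give (9).

*Step 3: the selected set.* Since $\mathcal I$ is admissible, the probability of selecting a set with $d(T)>d(\mathcal I)+t$ is at most $2^ne^{-tn^{9/8}}$. Thus $d(T)=o_P(1)$. By (9), $\|S_{T\cap\mathcal O}\|\le\lceil k/\ell\rceil\xi$, which is bounded. Hence Lemma 1(b) applies. The eigenvalue distribution of $S_T$ converges to $\mathrm{MP}_\rho$, and
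$$D:=S_T-W=S_{T\cap\mathcal O}-S_{\mathcal I\setminus T}=D_0+O(\theta^2\sqrt\rho),\qquad\operatorname{rank}D_0=o_P(n).\tag{10}$$

*Step 4: subsampling.* Condition on the data and on $T$. Let $L$ be $T\cap\mathcal O$ or $\mathcal I\setminus T$, so that $|L|\le k$. For a unit vector $u$, put $w_i=|u^\dagger y_i|^2/m$, $i\in L$.

By (9), the $\ell$ largest $w_i$ sum to at most $\xi$. Each remaining one is at most $\xi/\ell$, so their squares sum to at most $k\xi^2/\ell^2\le\xi^2/N$. Hoeffding's inequality gives
$$\mathbb P\left(|u^\dagger(S_{L\cap J}-\theta S_L)u|>3\xi\right)\le2e^{-8N}.$$
A $1/4$-net of the sphere with at most $9^{2N}$ points yields $\|S_{L\cap J}-\theta S_L\|\le6\xi$. Hence
$$\theta^{-1}(S_{T\cap J}-S_{\mathcal I\cap J})=D+O(\theta^2\sqrt\rho).\tag{11}$$

*Step 5: trimming.* Let $b=\lceil\alpha\theta m\rceil$, so that $b\ge2k$, and let $u$ be a unit vector. Adding a number to a list increases the sum of all but its $b$ largest terms by at most the $b$-th largest term of the new list. Among the $b$ largest values of $|u^\dagger y_i|^2/m$, $i\in J$, at least $b/2$ are clean. So the $b$-th largest is at most $2\|W\|/b$. The outliers therefore change the trimmed sum by at most $2k\|W\|/b=O(\theta^3\sqrt\rho)$.

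The trimmed sum of the clean samples is $u^\dagger S_{\mathcal I\cap J}u-f(G^\dagger u)^2$. Here $G=X_{\mathcal I\cap J}$, and $f(x)$ is the Euclidean norm of the $b$ entries of $x$ of largest modulus. Conditionally on $J$,
$$\sup_{\|u\|=1}\left|f(G^\dagger u)-\mathbb Ef(G^\dagger u)\right|=O(\sqrt\rho).$$
This follows from Schechtman's argument [23] (see [24] for the complex case), which we recall. Since $f$ ignores phases, consider unit vectors with $u^\dagger u'\ge0$. Then $G^\dagger(u+u')$ and $G^\dagger(u-u')$ are independent. Given the first, $f(G^\dagger u)$ and $f(G^\dagger u')$ are Lipschitz functions of the second with the same mean. Their difference is thus sub-Gaussian at scale $\|u-u'\|/\sqrt m$. Dudley's inequality bounds the expected supremum by $O(\sqrt{N/m})$, and the supremum concentrates.

By the law of large numbers and the choice of $\alpha$, $\mathbb Ef(G^\dagger u)\to\theta^3$. Also $S_{\mathcal I\cap J}=\theta I+O(\sqrt\rho)$. Hence, uniformly in $u$,
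$$f(G^\dagger u)^2=\theta^6+O(\theta^3\sqrt\rho)=\theta^5u^\dagger S_{\mathcal I\cap J}u+O(\theta^3\sqrt\rho).$$
It follows that $v(u)=u^\dagger S_{\mathcal I\cap J}u/\theta+O(\theta^2\sqrt\rho)$. By minimality, $\hat W=S_{\mathcal I\cap J}/\theta+O(\theta^2\sqrt\rho)$.

With (11), this gives $\tilde D=D+O(\theta^2\sqrt\rho)$. By (10), for small $\theta$, thresholding at $\theta\sqrt{\rho_n}$ keeps at most $\operatorname{rank}D_0$ eigenvalues. Therefore
$$\operatorname{rank}\Delta=o_P(n),\qquad\hat C=W+O(\theta\sqrt\rho).\tag{12}$$
In particular, the eigenvalue distribution of $\hat C$ converges to $\mathrm{MP}_\rho$.

*Step 6: an almost independent Wishart matrix.* Let $\mathcal I_0=\mathcal I\cap(J_0\cup J)$ and $\mathcal I_1=\mathcal I\setminus\mathcal I_0$. Choose an orthonormal basis, depending only on $(\tilde C,\Theta)$, whose first $h$ vectors span the range of $\tilde C^{-1/2}\Theta^\dagger$. In this basis, split $X_{\mathcal I_1}$ into its first $h$ rows $X_1$ and its last $p=N-h$ rows $\Xi$.

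Let $\mathcal F$ be the $\sigma$-field generated by $\Theta$, $J$, $X_{\mathcal I_0}$ and $X_1$. Given $\mathcal F$, the matrix $\Xi$ is Gaussian. The family of admissible sets is determined by $\mathcal F$, and $\Delta$ is determined by $\mathcal F$ and $T$.

Let $\bar{\mathbb P}$ be the law under which $T$ is drawn with $\bar d$ in place of $d$. Under $\bar{\mathbb P}$, the matrix $\Xi$ is still Gaussian given $(\mathcal F,T)$. On the event of Lemma 1(a), the two selection probabilities differ by a factor of at most $e^{2n^{7/8}}$. Hence, for every event $\mathcal E$,
$$\mathbb P(\mathcal E)\le e^{2n^{7/8}}\,\bar{\mathbb P}(\mathcal E)+o(1).\tag{13}$$

Let $\Pi$ project on the span of the columns of $X_1^\dagger$ and the coordinate vectors indexed by $\mathcal I_1\setminus T$. Its rank is at most $h+k$. Put
$$\Omega=\Xi(I-\Pi)\Xi^\dagger .$$
Under $\bar{\mathbb P}$, given $(\mathcal F,T,\Xi\Pi)$, this matrix has the law of $\Gamma\Gamma^\dagger$, where $\Gamma$ is a $p\times q$ Gaussian matrix and $q=|\mathcal I_1|-\operatorname{rank}\Pi=(1-O(\theta))m$.

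Moreover, $\hat C-\operatorname{diag}(0,\Omega)$ is determined by $(\mathcal F,T,\Xi\Pi)$. To check this, let $E_T$ be the coordinate projection on $\mathcal I_1\cap T$. Then $E_T=(I-\Pi)+\Pi E_T\Pi$ and $(I-\Pi)X_1^\dagger=0$. So both $\Xi E_TX_1^\dagger$ and $\Xi E_T\Xi^\dagger-\Omega$ depend on $\Xi$ only through $\Xi\Pi$.

*Step 7: the edges.* Put $\theta'=|\mathcal I_0|/m\le3\theta$. By (2),
$$S_{\mathcal I_0}=\theta'I+O(\sqrt{\theta\rho}),\quad X_1X_1^\dagger=(1-\theta')I+O(\sqrt{\theta\rho}),\quad\|\Xi X_1^\dagger\|\le(1+O(\sqrt\theta))\sqrt\rho .$$
By (2) with $t=\sqrt\rho$, the bound $\|\Xi\Pi\Xi^\dagger\|=O(\rho+k/m)$ fails with exponentially small $\bar{\mathbb P}$-probability. By (13), it holds w.h.p. under $\mathbb P$. Combining these bounds with (12),
$$\hat C_{11}=I+O(\sqrt{\theta\rho}),\quad\|\hat C_{21}\|\le(1+O(\sqrt\theta))\sqrt\rho,\quad\hat C_{22}-\Omega=\theta'I+O(\sqrt{\theta\rho}).$$

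Since $|\lambda_\pm-1|=2\sqrt\rho\pm\rho$, we have $\lambda_-I\prec\hat C_{11}\prec\lambda_+I$. The Schur complement in Lemma 3 equals $\Sigma_\pm^{-1}-\Omega$, where
$$\Sigma_\pm^{-1}:=\lambda_\pm I-(\hat C_{22}-\Omega)-\hat C_{21}(\lambda_\pm I-\hat C_{11})^{-1}\hat C_{12}$$
is determined by $(\mathcal F,T,\Xi\Pi)$. The first two terms sum to $(\lambda_\pm-\theta')I+O(\sqrt{\theta\rho})$, and $\lambda_\pm-\theta'=1+O(\theta)$. The last term has rank at most $h\le\theta N$ and norm at most $(1/2+O(\sqrt\theta))\sqrt\rho$.

For small $\theta$, the matrices $\Sigma_\pm$ are therefore flat with $r=0.6\sqrt\rho$, $y_0=\rho/2$ and $y_1=2\rho$. Put $Z_\pm=\Sigma_\pm^{1/2}\Omega\Sigma_\pm^{1/2}$. Choose a deterministic $j=o(m)$ such that w.h.p. $\hat C$ has at most $j$ eigenvalues outside $[\lambda_-,\lambda_+]$.

Fix $t>0$. Consider the event that $\Sigma_\pm$ is flat, the dimensions are in the range of Lemma 2, and $\operatorname{gap}_j(Z_\pm)>t$. By Lemma 2, it has exponentially small $\bar{\mathbb P}$-probability. By (13), its $\mathbb P$-probability tends to zero. Lemma 3 with $L=\Sigma_\pm^{-1/2}$ now proves (5).

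Taking for $a$ the smaller of $\alpha\theta^4$ and the constant of Appendix A.4 completes the proof of Theorem 1(i). ∎

### A.6. Theorem 1(ii)

We use a two-point argument, as in [7]. Let $C_\sigma=\operatorname{diag}(\sigma^2,1,\ldots,1)$ with $\sigma^2>\lambda_+/\lambda_-$. If $\hat C$ matches the oracle, its first diagonal entry is at most $\lambda_++o_P(1)$ when $C=I$, and at least $\sigma^2\lambda_--o_P(1)$ when $C=C_\sigma$. It thus suffices to find one law of $Y$ that is allowed under both covariances, up to an event of vanishing probability.

If $\varepsilon>1/2$, take $m$ samples with each covariance and fill the remaining columns with zeros.

If $\varepsilon>4\sqrt\rho/(1+\sqrt\rho)^2=1-\lambda_-/\lambda_+$, choose $\sigma$ so that also $1-\sigma^{-2}<\varepsilon$. The two Gaussian densities satisfy $f_{C_\sigma}\ge\sigma^{-2}f_I$. Hence $f_{C_\sigma}$ is a mixture of $f_I$ and another law, the latter with weight $1-\sigma^{-2}$. So $n$ clean samples with covariance $C_\sigma$ are also, w.h.p., samples with covariance $I$ and at most $k$ independent outliers.

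Finally, if $6\sqrt c<\varepsilon\le1/2$, then $4\sqrt\rho\le4\sqrt{2c}<\varepsilon$. ∎

### A.7. Corollary 1 and Theorem 2

*Corollary 1.* The two limits follow from (1). For the lower bound, let $C=I$ and let the outliers vanish. The matrix $Q=W^{-1/2}X$ is independent of $W$. By equivariance, $\hat C$ has the law of $W^{1/2}DW^{1/2}$ with $D$ independent of $W$. Normalize so that $\operatorname{tr}D=N$.

Put $B=2(\lambda_+/\lambda_-)^2$. If $\kappa(D)>B$, then $\kappa(\hat C)\ge\kappa(D)/\kappa(W)$, which w.h.p. exceeds $\lambda_+/\lambda_-$. Otherwise $\|D\|\le B$. Let $u_+$ and $u_-$ be the top and bottom unit eigenvectors of $W$, with random phases. Each is uniform on the sphere and independent of $D$, so $u_\pm^\dagger Du_\pm=1+o_P(1)$. Hence
$$\kappa(\hat C)\ge\frac{u_+^\dagger\hat Cu_+}{u_-^\dagger\hat Cu_-}=\frac{\lambda_+}{\lambda_-}+o_P(1).\qquad∎$$

*Theorem 2, upper bound.* Here $\rho=c$, and $\delta$ in (3) and (4) can be taken arbitrarily small. Thus $\mathcal L(T)\le\mathcal L(\mathcal I)\le c+o_P(1)$. For any outliers, this gives
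$$S_{T\cap\mathcal I}\preceq S_T\preceq(1-c-o_P(1))^{-1}S_{T\cap\mathcal I}.$$
The bound now follows from (3).

*Theorem 2, lower bound.* Let $C=I$, and set the last $k-1$ columns to zero. Keep $W$, $Q$ and $u_\pm$ as above. Let $t$ be an independent copy of $\|W^{-1/2}x\|$, where $x$ is a fresh $N\times1$ Gaussian matrix. Then $t^2\to c/(1-c)$ in probability. Insert the outlier
$$\sqrt m\;t\,W^{1/2}u_+$$
among the clean samples, at a uniformly random position $i\le m+1$.

The nonzero columns of $Y/\sqrt m$ form a matrix $GV$, where $G=W^{1/2}(I+t^2u_+u_+^\dagger)^{1/2}$ and $VV^\dagger=I$. The $i$-th column of $V$ is parallel to $u_+$.

The pair $(Q,tu_+)$ has the same law as $(W^{-1/2}X,W^{-1/2}x)$. Hence, for each $i$, the row space of $V$ is uniformly distributed. The law of $V$ is also invariant under left rotations. Thus $V$ is uniform among $N\times(m+1)$ matrices with orthonormal rows, and it is independent of $i$.

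By equivariance, we may write $\hat C=GDG^\dagger$, where $D$ depends only on $V$ and on independent randomness. Normalize so that $\operatorname{tr}D=N$, and put $B=2(\kappa^\star)^2$. Since $\kappa(GG^\dagger)\to\kappa^\star$, the case $\kappa(D)>B$ gives $\kappa(\hat C)>\kappa^\star$ w.h.p.

In the other case, $\|D\|\le B$. Given $(V,D,i)$, the vector $u_-$ is uniform on the unit sphere of $u_+^\perp$. So $u_-^\dagger Du_-=1+o_P(1)$, and
$$\kappa(\hat C)\ge\frac{\lambda_N(W)(1+t^2)\,u_+^\dagger Du_+}{\lambda_1(W)\,u_-^\dagger Du_-}=\kappa^\star\,u_+^\dagger Du_++o_P(1).$$

The columns $v_l$ of $V$ satisfy $\sum_lv_l^\dagger Dv_l=N$, and $\|v_l\|^2=c+o_P(1)$ uniformly in $l$. Given $(V,D)$, the variable $u_+^\dagger Du_+=v_i^\dagger Dv_i/\|v_i\|^2$ therefore has mean $1+o_P(1)$ and is at most $B$. It exceeds $1-\eta$ with conditional probability at least $\eta/B-o_P(1)$.

Choose $\eta\in(0,1)$ with $(1-\eta)\kappa^\star>\kappa_0$. Then $\liminf\mathbb P(\kappa(\hat C)>\kappa_0)\ge\eta/B$. By averaging, the same holds for some deterministic sequence of positions. ∎

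## B. REFERENCES

[1] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[2] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, pp. 51–67, 1976.

[3] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," arXiv:1311.7034, 2013.

[4] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of Maronna's M-estimator with outliers," in *Proc. IEEE ICASSP*, 2015.

[5] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," arXiv:1503.01245, 2015.

[6] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912, 2018.

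[7] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, pp. 1932–1960, 2018.

[8] A. Minasyan and N. Zhivotovskiy, "Statistically optimal robust mean and covariance estimation for anisotropic Gaussians," arXiv:2301.09024, 2023.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," arXiv:1611.03473, 2016.

[10] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, "SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more," arXiv:2412.21203, 2024.

[11] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," arXiv:2307.10273, 2023.

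[12] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[13] P. J. Rousseeuw, "Multivariate estimation with high breakdown point," in *Mathematical Statistics and Applications*, vol. B, Reidel, 1985.

[14] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[15] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, pp. 1643–1697, 2005.

[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. IEEE FOCS*, 2007.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NIPS*, 2015.

[18] R. I. Oliveira and Z. F. Rico, "Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails," *Ann. Statist.*, vol. 52, 2024.

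[19] D. Voiculescu, "Limit laws for random matrices and free products," *Invent. Math.*, vol. 104, pp. 201–220, 1991.

[20] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, pp. 773–795, 2006.

[21] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, pp. 295–309, 1995.

[22] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 26, pp. 316–345, 1998.

[23] G. Schechtman, "A remark concerning the dependence on ε in Dvoretzky's theorem," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, Springer, 1989.

[24] G. Aubrun, S. Szarek, and E. Werner, "Hastings's additivity counterexample via Dvoretzky's theorem," *Comm. Math. Phys.*, vol. 305, pp. 85–97, 2011.
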